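# Ordering Bank Switchings for Voltage Control: Tight Logarithmic Overshoot in Linearized Grids with M-Matrix Jacobians

Claude

*Autonomous unpublished manuscript*

***Abstract*—A centralized voltage controller selects a set of capacitor and reactor banks to switch. If they are operated one at a time, the intermediate voltages can leave their limits even when the initial and final voltages are acceptable. We determine, up to a constant factor, the worst-case overshoot of the best switching order. We use the linearized model and assume that the inverse of the voltage sensitivity matrix is a diagonally dominant M-matrix, not necessarily symmetric. Let δ be the largest voltage change caused by one bank, and W the largest change caused by all selected banks that act in the same direction. We give a deterministic algorithm, using polynomially many arithmetic operations, whose order has overshoot O(δ log(2W/δ)), independently of the number of buses and banks. In the symmetric case, overshoot δ(⅔ log₂(W/δ) + 3) is achievable. The logarithm is necessary on a family of planar lossless networks. There, even k operations per bank leave an overshoot of order at least δ⌊log(W/δ)/log(16k)⌋.**

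***Index Terms*—Voltage control, switching sequence, M-matrix, discrepancy.**

## I. Introduction

Transmission voltages are regulated in large part by shunt capacitor and reactor banks, each of which is either on or off. Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [1] showed that choosing the banks to switch is a submodular optimization problem when voltages respond linearly to reactive injections. Their algorithm returns a set of banks, with a guarantee on the state reached after all of them have been switched.

When breakers are operated one after another, the grid also occupies every state along the way. Taking the voltage-raising actions first may cause overvoltages, and taking the lowering actions first may cause undervoltages. The two kinds must be interleaved, but each bus weighs the banks differently, and one order has to serve all buses. We therefore ask: *in what order should the selected banks be switched, and how much voltage margin does the best order need?*

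Two quantities govern the answer. The *step* δ is the largest voltage change caused by one selected bank. The *swing* W is the largest change caused by all raising actions together, or by all lowering actions together. Every order has overshoot at most W, and for general sensitivity matrices nothing better is possible. We show that the sign pattern of the reactive power Jacobian reduces this exponentially. Our contributions, all for the linearized model, are the following.

- When the inverse sensitivity matrix is a diagonally dominant M-matrix, we construct an order that keeps all voltages within O(δ log(2W/δ)) of the segment joining the initial and final profiles. Each bank is switched once, so the switching cost of [1] is unchanged. The network may be meshed, the matrix nonsymmetric, and the bank sizes arbitrary.
- When the matrix is also symmetric, a simpler construction gives the bound δ(⅔ log₂(W/δ) + 3).
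- We construct planar lossless networks on which every order has overshoot Ω(δ log(W/δ)). Allowing banks to be switched back and forth removes this loss only if the average number of operations per bank is at least a power of W/δ.

Section II discusses earlier work, and Section III gives the model. Section IV develops the ordering algorithms. Section V analyzes worst-case networks, and Section VI concludes. Proofs are collected in the appendix.

## II. Related Work

Work on discrete voltage control, from [1] to the recent relax-and-round method of Tong et al. [2], concentrates on the final setting. Safe transitions have been studied for other controls. Lee et al. [3] compute AC-feasible paths for continuous set points. Han, Xu and Hill [4, Sec. 6.3] assess line-switching sequences by how far they leave the box spanned by the two end states, and we use the same notion of overshoot. We know of no earlier result that determines the worst-case overshoot of the best order of bank switchings.

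Mathematically, the question is of Steinitz type. The theorem of Grinberg and Sevastyanov [5] gives overshoot O(nδ) for n buses. For s banks, a random order gives $O(\sqrt{W\delta\log(ns)}+\delta\log(ns))$ by Bernstein's inequality. Banaszczyk's rearrangement bounds [6] and the recently proved Komlós conjecture (see [7]) concern vectors of bounded Euclidean norm, whereas the voltage response of one bank can have Euclidean norm of order $\delta\sqrt n$. The Komlós bound also controls only the final sum. None of these results gives a bound independent of the network size that improves on the trivial bound W.

The logarithm comes from the theory of uniform distribution. The van der Corput sequence has discrepancy ⅓ log₂ N + O(1) [8], and Schmidt [9] proved that logarithmic growth is unavoidable. Theorem 2 carries the van der Corput construction over to symmetric networks. Lemma 8 adapts Schmidt's oscillation argument to allow reversals.

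Theorem 1 uses three further ideas from the literature: partial coloring (see [10]), parametric pivoting for complementarity problems [11], and the majority 4-coloring of digraphs due to Kreutzer et al. [12]. Its new ingredients are a partial rounding that thins the undecided banks as seen from every bus, and a recursion that interleaves this rounding with the bisection of time. The quadratic energy used for Theorem 2 is familiar from local Volt/VAR control [13], and its single-flip analysis is the standard one for Hopfield networks [14].

## III. System Model and Preliminaries

### A. Power System Model

There are n PQ buses. As in Eq. (3) of [1], a change ΔQ of the reactive injections changes the voltage magnitudes by

$$\Delta V=D\,\Delta Q .$$

As in the non-adaptive algorithm of [1], the matrix D and the injection of each bank are fixed at the initial operating point. Inequalities between vectors or matrices are entrywise, and **1** is the all-ones vector.

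**Assumption 1.** *$D=A^{-1}$, where $A_{il}\le0$ for $i\ne l$ and $A\mathbf 1\ge0$.*

For a connected network of lossless inductive lines at a flat voltage profile, A is the susceptance Laplacian grounded at the generator buses. It is symmetric and satisfies Assumption 1.

In the decoupled model of a lossy network, $A=\partial Q/\partial V$. A line of impedance $r+\mathrm jx$ and angle difference θ contributes the off-diagonal entry $-V_i(r\sin\theta+x\cos\theta)/(r^2+x^2)$. This is nonpositive if $r|\sin\theta|\le x\cos\theta$, but A is generally not symmetric.

The fully coupled matrix D of [1] need not satisfy Assumption 1. Corollary 1 covers it at the price of a computable factor.

### B. Background on M-Matrices

Under Assumption 1, A is a nonsingular M-matrix. So are its principal submatrices and its sums with nonnegative diagonal matrices, and all of these have nonnegative inverses [15]. We use the following form of the maximum principle.

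**Lemma 1.** *Let $u,\psi\in\mathbb R^n$. If $(Au)_i\le(A\psi)_i$ at every bus i with $u_i>\psi_i$, then $u\le\psi$.*

The condition $A\mathbf 1\ge0$ amounts to a choice of units. Every nonsingular M-matrix has a vector ξ > 0 with Aξ ≥ 0, and then $\mathrm{diag}(\xi)A\,\mathrm{diag}(\xi)$ satisfies Assumption 1. Our bounds then hold with the voltage at bus i measured in units of $\xi_i$.

## IV. Switching Order Framework

We first reduce the ordering problem to banks that act in one direction. We then develop the rounding tools and the general algorithm, and finally treat symmetric networks.

### A. Problem Formulation

Let S be the set of s ≥ 1 banks selected by the controller. Bank j is located at bus β(j). Switching it changes the injection there by $+q_j$ if $j\in S^+$ and by $-q_j$ if $j\in S^-$, where $q_j>0$. After the banks in T ⊆ S have been switched, the voltage change is

$$v(T)=\sum_{j\in T\cap S^+}q_jDe_{\beta(j)}-\sum_{j\in T\cap S^-}q_jDe_{\beta(j)} .$$

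The step, the swing and their ratio are

$$\delta=\max_{j\in S}\|v(\{j\})\|_\infty,\qquad W=\max\{\|v(S^+)\|_\infty,\|v(S^-)\|_\infty\},\qquad \rho=W/\delta .$$

Since D ≥ 0, we have 1 ≤ ρ ≤ s.

**Definition 1.** *The* overshoot *of a state T is the maximum over buses i of the distance from $v_i(T)$ to the interval with endpoints 0 and $v_i(S)$. The* deviation *of T is $\min_{0\le t\le1}\|v(T)-t\,v(S)\|_\infty$. The overshoot or deviation of an order of S is the maximum over its prefixes.*

Overshoot is at most deviation. We prove upper bounds for deviation and lower bounds for overshoot. If the initial and final voltages satisfy their limits with a margin equal to the overshoot, then all intermediate voltages satisfy the limits.

In the constructions below, Assumption 1 holds and the $q_j$ are scaled so that δ = 1. Fix $U\in\{S^+,S^-\}$. Let B be the matrix with columns $q_je_{\beta(j)}$ for $j\in U$, and put H = DB. The entries of H lie in [0,1]. On $\mathbb R^U$ define the seminorm

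$$\|y\|=\|Hy\|_\infty ,$$

so that $\|\mathbf 1\|\le\rho$. Let $\ell=\lceil\log_2\rho\rceil$, and let $\mathcal T_r$ be the set of multiples of $2^{-r}$ in [0,1].

**Definition 2.** *An (α,γ)-*chain *for U is a nondecreasing family $z(t)\in\{0,1\}^U$, $t\in\mathcal T_\ell$, with z(0) = 0 and $z(1)=\mathbf 1$, such that*

$$\|z(t)-t\mathbf 1\|\le\alpha\quad\text{and}\quad\|z(t_+)-z(t_-)\|\le\gamma$$

*for all t and all adjacent $t_-<t_+$ in $\mathcal T_\ell$.*

A chain assigns each bank to the time slot in which its coordinate changes.

**Lemma 2.** *Given (α,γ)-chains for $S^+$ and $S^-$, switch the banks slot by slot, in any order within a slot. This order has deviation at most 2α + γ.*

### B. Partial Rounding Approach

We need a one-sided measure of size, so that an error on a few banks can be absorbed by slightly advancing or delaying many others.

**Definition 3.** *The* excess *of $y\in\mathbb R^U$ is*

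$$\phi(y)=\min\{\|\psi\|_\infty:\ \psi\ge0,\ A\psi\ge By\}.$$

The constraints are those of the classical obstacle problem for A.

**Lemma 3.** *The excess is subadditive, positively homogeneous and nondecreasing in y. It satisfies $Hy\le\phi(y)\mathbf 1$ and $\phi(y)\le2\|y\|$.*

The basic computational step treats each bank as a continuous regulator with its own voltage threshold.

**Lemma 4.** *Let $a,b,x,\tau\in\mathbb R^U$ with a ≤ b. There is x′ with a ≤ x′ ≤ b such that u = H(x′ − x) satisfies, for every $j\in U$,*

$$u_{\beta(j)}>\tau_j\ \Rightarrow\ x'_j=a_j,\qquad u_{\beta(j)}<\tau_j\ \Rightarrow\ x'_j=b_j. \tag{1}$$

*It can be found by solving O(s) linear systems of order at most n.*

Write Proj(x; a, b) for the vector obtained with τ = 0.

**Lemma 5.** *If a ≤ b, φ(a − x) ≤ γ and φ(x − b) ≤ γ, then $\|\mathrm{Proj}(x;a,b)-x\|\le\gamma$.*

For $x\in[0,1]^U$, let χ(x) be the indicator vector of its fractional coordinates. The next lemma makes these sparser by a constant factor at a constant cost in voltage. Set K = 2232.

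**Lemma 6.** *There is a map $R:[0,1]^U\to[0,1]^U$ that leaves integer coordinates unchanged and satisfies*

$$\|Rx-x\|\le K,\qquad \phi\big(\chi(Rx)-\tfrac1{24}\chi(x)\big)\le K. \tag{2}$$

*Evaluating R takes O(s) linear systems of order at most n and $O(s^2+ns)$ further operations.*

The proof gives electrically close banks widely different thresholds. A bank that remains fractional holds its bus exactly at its threshold. A quadratic estimate shows that the voltage cannot move between thresholds often enough for most banks to remain fractional.

### C. Switching Algorithm

Algorithm 1 bisects time. At each dyadic time it keeps a binary state z(t), which belongs to the chain, and a fractional state $x^r(t)$, which is rounded a little further at every level r. New states are interpolated from the fractional states and then projected between the binary ones. In this way each level adds only a constant error, although a complete rounding takes up to ℓ applications of R.

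> **Algorithm 1.** Construction of a chain for U.
>
> 1. Set $x^0(0)=z(0)=0$ and $x^0(1)=z(1)=\mathbf 1$.
> 2. For r = 0, …, ℓ − 1:
>    - For each $t\in\mathcal T_r$, set $x^{r+1}(t)=R\,x^r(t)$.
>    - For each adjacent pair $t_-<t_+$ in $\mathcal T_r$, with midpoint t, set
>      - $\bar x=\tfrac12\big(x^r(t_-)+x^r(t_+)\big)$,
>      - $\hat x=\mathrm{Proj}\big(\bar x;\,z(t_-),z(t_+)\big)$,
>      - $x^{r+1}(t)=R\hat x$ and $z(t)=\lfloor R^{\ell-r}\hat x\rfloor$.
> 3. Return z(t) for $t\in\mathcal T_\ell$.

**Theorem 1.** *Under Assumption 1, Algorithm 1, applied to $S^+$ and $S^-$ and followed by Lemma 2, gives an order of S with deviation at most*

$$C\,\delta\,\big(1+\log_2(W/\delta)\big),$$

*where C is an absolute constant.*

The proof gives C = 75K. This constant is large and has not been optimized, so the content of Theorem 1 is the rate of growth.

**Proposition 1.** *The order in Theorem 1 is computed deterministically with a number of arithmetic operations polynomial in n and s.*

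### D. Symmetric Networks

When A is symmetric, any set of banks can be halved at once, and fractional states are unnecessary.

**Lemma 7.** *Let A be symmetric and T ⊆ U. Let $\sigma\in\{-1,1\}^T$, extended by zero to U, be such that no single sign change decreases $(B\sigma)^{\mathsf T}D(B\sigma)$. Then ‖σ‖ ≤ 1.*

The resulting algorithm splits U according to these signs, places the positive part first, and recurses on both parts to depth ℓ.

**Theorem 2.** *If Assumption 1 holds and A is symmetric, then S has an order with deviation at most*

$$\delta\Big(\tfrac23\log_2(W/\delta)+3\Big).$$

For example, a swing of 64 steps needs a margin of at most 7 steps. The local search in Lemma 7 terminates, but we do not claim that it runs in polynomial time.

Both theorems bound the distance to a segment, so they survive multiplication by a matrix. The identity $D=(DA)A^{-1}$ gives the following.

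**Corollary 1.** *Let D be any sensitivity matrix, and let $A^{-1}$ be any matrix satisfying Assumption 1. Compute δ, W and the order of Theorem 1 (or of Theorem 2, if A is symmetric) from $A^{-1}$. The deviation of this order under D is at most $\|DA\|_\infty$ times the bound in that theorem, where $\|\cdot\|_\infty$ is the maximum absolute row sum.*

## V. Case Study: Worst-Case Networks

This section shows analytically that the logarithm cannot be removed and that nonnegative sensitivities alone do not suffice. Both results allow any *switching sequence*: a sequence of states from ∅ to S in which consecutive states differ in one bank. Operations may thus be reversed and repeated.

### A. Network Setup

Let m ≥ 2 be a power of two and let ε > 0. The *fan network* has a slack bus 0, PQ buses 1, …, m, and a PQ hub h. Its lines are lossless, and A is the grounded Laplacian of the following susceptances.

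| Line | Susceptance |
|---|---|
| (i − 1, i), for 1 ≤ i ≤ m | $(1-1/m)\,\varepsilon^i$ |
| (i, h), for 1 ≤ i ≤ m | $\varepsilon^i/m$ |
| (h, 0) | 1 |

The set $S^+$ contains one capacitor of size $\varepsilon^i$ at each bus i. The set $S^-$ contains m unit reactors at the hub. The network is planar and satisfies the hypotheses of Theorem 2.

### B. Unavoidable Overshoot

For small ε, each reactor acts as a load spread evenly along the path. The capacitors that are switched on must therefore be evenly spread at all times. The next lemma limits how well this can be done.

**Lemma 8.** *Let m and ν be powers of two, and let k ≥ 1 and J ≥ 0 be integers with ν ≥ 8k and $\nu^J\le m$. Let $z_j(t)\in\{0,1\}$ for 1 ≤ j ≤ m and integers 0 ≤ t < m. Suppose that $z_j(t)\ne z_j(t-1)$ for at most km pairs (j,t). Then*

$$E_i(t)=\sum_{j\le i}z_j(t)-\frac{it}{m}$$

*satisfies $|E_i(t)|\ge3J/64$ for some 0 ≤ i, t < m.*

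**Theorem 3.** *For every power of two m ≥ 2 and all sufficiently small ε, the fan network has m/2 ≤ W/δ ≤ m and the following property. For every integer k ≥ 1, every switching sequence with at most km capacitor operations contains a state with overshoot at least*

$$\frac{\delta}{50}\left\lfloor\frac{\log_2m}{\log_2(16k)}\right\rfloor .$$

Taking k = 1 shows that Theorems 1 and 2 are optimal up to a constant factor as W/δ grows. Keeping the overshoot at most cδ on this network requires $k>m^{1/(50c+1)}/16$.

The overshoot can be turned into a violation of common limits $[V_{\min},V_{\max}]$. Scale the banks so that $W\le V_{\max}-V_{\min}$, and attach to each bus two leaves without banks. A leaf has the same voltage change as its parent. Initial voltages are free parameters of the linear model, so we can make all buses start and end within limits. We can also make one leaf of each pair touch $V_{\max}$, and the other touch $V_{\min}$, in one of the two end states. Every sequence then violates a limit by its overshoot.

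### C. The Role of the Jacobian Sign Pattern

The supermodularity established in [1] holds for every matrix D. The logarithmic bound needs more.

**Proposition 2.** *For every integer m ≥ 1 there is an instance with a symmetric, positive definite, nonnegative matrix D and W = mδ in which every switching sequence has overshoot W.*

## VI. Conclusion

In linearized grids whose inverse sensitivity matrix is a diagonally dominant M-matrix, any set of banks can be switched one at a time with an overshoot, measured in steps, that is logarithmic in W/δ. The bound does not depend on the size of the network, and planar lossless networks show that it is tight.

The results concern steady states of the linear model, and the lower-bound networks use widely graded susceptances and bank sizes. We leave open whether the logarithm is needed for identical banks, whether W can be replaced by $\max\{\delta,\|v(S)\|_\infty\}$, and whether the dependence on k in Theorem 3 can be attained on all networks.

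## Appendix

**Proof of Lemma 1.** Let e = u − ψ and $I=\{i:e_i>0\}$, and suppose that I is nonempty. The hypothesis gives $A_{II}e_I\le-A_{II^c}e_{I^c}\le0$. Since $A_{II}^{-1}\ge0$, we obtain $e_I\le0$, a contradiction. □

**Proof of Lemma 2.** At the start of the slot that begins at time t, the voltage change is within 2α of t·v(S). Since H ≥ 0, any subset of the slot's raising actions adds between 0 and γ at each bus. Any subset of its lowering actions adds between −γ and 0. Their sum has absolute value at most γ. □

**Proof of Lemma 3.** Feasible vectors ψ can be added and scaled, and they remain feasible when y decreases because B ≥ 0. Multiplying Aψ ≥ By by D ≥ 0 gives Hy ≤ ψ. Finally, $\psi=Hy+\|y\|\mathbf 1$ is feasible because $A\mathbf 1\ge0$, and its entries lie in [0, 2‖y‖]. □

**Proof of Lemma 4.** We follow a solution of

$$Au=B(x'-x)-\lambda\mathbf 1 \tag{3}$$

as λ increases to 0. Each bank carries one of three labels, which imposes an equation and an inequality:

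- *low:* $x'_j=a_j$, with $u_{\beta(j)}\ge\tau_j$;
- *free:* $u_{\beta(j)}=\tau_j$, with $a_j\le x'_j\le b_j$;
- *high:* $x'_j=b_j$, with $u_{\beta(j)}\le\tau_j$.

Each bus will have at most one free bank. Let I be the set of buses that have one. The label equations and (3) determine u and x′ uniquely as affine functions of λ. Their derivatives satisfy

$$\dot u_I=0,\qquad \dot u_{I^c}=-A_{I^cI^c}^{-1}\mathbf 1\le0,\qquad q_j\dot x'_j=1+(A\dot u)_{\beta(j)}\ge1\quad(j\text{ free}).$$

Start with all banks low. Then $u=H(a-x)-\lambda D\mathbf 1$ with $D\mathbf 1>0$, so all inequalities hold for sufficiently negative λ.

As λ increases, an inequality can be about to fail in only two ways. A low bank at a bus outside I may reach its threshold, in which case we make it free. A free bank may reach $b_j$, in which case we make it high. Ties are processed one at a time. In both cases the current point also satisfies the new labels.

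Each bank changes label at most twice, so we reach λ = 0 after at most 2s changes. There u = H(x′ − x), and the labels imply (1). □

**Proof of Lemma 5.** Let x′ = Proj(x; a, b) and u = H(x′ − x), and let ψ attain φ(a − x). If $u_i>\psi_i\ge0$, then (1) gives $x'_j=a_j$ for every bank at bus i. Hence $(Au)_i=(B(a-x))_i\le(A\psi)_i$. Lemma 1 yields $u\le\psi\le\gamma\mathbf 1$. The same argument for −u and x − b yields $-u\le\gamma\mathbf 1$. □

**Proof of Lemma 6.** We construct a map $R_0$ that fixes integer coordinates and satisfies

$$\|R_0x-x\|\le72,\qquad\phi\big(\chi(R_0x)-\tfrac9{10}\chi(x)\big)\le6. \tag{4}$$

Let F be the set of fractional coordinates of x. If F is empty, put $R_0x=x$.

*Step 1: a substochastic matrix on F.* Let $B_F$ consist of the columns of B in F. Define Π by $(\Pi u)_j=u_{\beta(j)}$ for $j\in F$. Then $B_F\Pi$ is diagonal and nonnegative. Put

$$G=(2A+B_F\Pi)^{-1}B_F,\qquad P=\Pi G .$$

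The resolvent identity gives $0\le(2A+B_F\Pi)^{-1}\le D/2$, so $0\le P_{jk}\le\frac12$. From $(2A+B_F\Pi)\mathbf 1\ge B_F\mathbf 1$ we get $G\mathbf 1\le\mathbf 1$, and hence $P\mathbf 1\le\mathbf 1$. The definition of G also gives

$$2AG=B_F(I-P). \tag{5}$$

*Step 2: thresholds.* We use the two-pass coloring of [12], with weights P. Order F arbitrarily. Going forward, give each j a first bit so that at most half of $\sum_{k<j}P_{jk}$ comes from banks with the same first bit. Going backward, choose a second bit in the same way for $\sum_{k>j}P_{jk}$.

Assign the thresholds −72, −24, 24, 72 to the four pairs of bits. For each $j\in F$,

$$\sum_{k\in F:\ \tau_k=\tau_j}P_{jk}\le P_{jj}+\tfrac12(1-P_{jj})\le\tfrac34. \tag{6}$$

Apply Lemma 4 with $[a_j,b_j]=[0,1]$ on F, and with $a_j=b_j=x_j$ and $\tau_j=0$ elsewhere. Define $R_0x=x'$ and u = H(x′ − x).

If $u_i>72$, every bank at bus i has $x'_j=a_j\le x_j$, so $(Au)_i\le0$. Lemma 1 with $\psi=72\cdot\mathbf 1$ gives $u\le72\cdot\mathbf 1$. The lower bound is symmetric. This proves the first part of (4).

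*Step 3: a quadratic estimate.* Let w = Πu and $y=(x'-x)_F$. Then $(2A+B_F\Pi)u=B_F(2y+w)$, so w = Pw + 2Py. Thus $|w_j-(Pw)_j|\le2$ and $|w_j|\le72$.

Put $\kappa_j=1-\sum_kP_{jk}\ge0$ and $g_j=(72^2-w_j^2)/48^2\in[0,\frac94]$. Expanding the squares gives

$$48^2\,[(I-P)g]_j=\sum_kP_{jk}(w_k-w_j)^2+\kappa_j(72^2+w_j^2)+2w_j\big((Pw)_j-w_j\big).$$

The last term is at least $-288=-48^2/8$. Therefore

$$[(I-P)g]_j\ge\sum_kP_{jk}\frac{(w_k-w_j)^2}{48^2}-\frac18. \tag{7}$$

*Step 4: the excess.* Let F′ ⊆ F be the set of fractional coordinates of x′, with indicator $f\in\mathbb R^F$. By (1), $w_j=\tau_j$ on F′.

For $j\in F'$, let $p_j$ be the sum of $P_{jk}$ over $k\in F'$ with $\tau_k\ne\tau_j$. Then (6) gives $[(I-P)f]_j\ge\frac14-p_j$. Distinct thresholds differ by at least 48, so (7) gives $[(I-P)g]_j\ge p_j-\frac18$.

For $j\in F\setminus F'$, these two quantities are at least −1 and −⅛. In both cases,

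$$(I-P)(f+g)\ge\tfrac54\big(f-\tfrac9{10}\mathbf 1\big).$$

By (5), the vector $\psi=\frac85G(f+g)\ge0$ satisfies $A\psi\ge B_F(f-\frac9{10}\mathbf 1)$. Its entries are at most $\frac85\cdot\frac{13}4<6$. This proves the second part of (4).

*Step 5: iteration.* Let $R=R_0^{31}$, so that ‖Rx − x‖ ≤ 31·72 = K. With $\chi_r=\chi(R_0^rx)$,

$$\chi_{31}-0.9^{31}\chi_0=\sum_{r=0}^{30}0.9^{30-r}(\chi_{r+1}-0.9\chi_r).$$

By (4) and Lemma 3, this vector has excess at most 60 ≤ K. Since $0.9^{31}<1/24$, monotonicity gives (2). Each evaluation of $R_0$ computes G, one coloring and one instance of Lemma 4, which gives the operation count. □

**Proof of Theorem 1.** By construction $z(t)=\lfloor x^\ell(t)\rfloor$. Because R fixes integer coordinates, each new state satisfies $z(t_-)\le z(t)\le z(t_+)$, and

$$|z(t)-x^r(t)|\le\chi(x^r(t))\qquad(t\in\mathcal T_r,\ r\le\ell). \tag{8}$$

We prove by induction on r that, with $\eta=2^{-r}$, for all t and all adjacent $t_-<t_+$ in $\mathcal T_r$,

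$$\|x^r(t)-t\mathbf 1\|\le13Kr, \tag{9}$$

$$\|x^r(t_+)-x^r(t_-)-\eta\mathbf 1\|\le28K, \tag{10}$$

$$\phi\big(\chi(x^r(t))-\tfrac{\eta}{10}\mathbf 1\big)\le4K. \tag{11}$$

For r = 0 all three left sides vanish. Assume the bounds at level r < ℓ. Fix adjacent $t_-<t_+$ with midpoint t, and write

$$\Delta=x^r(t_+)-x^r(t_-),\qquad\zeta=z(t_+)-z(t_-),\qquad f=\chi(x^r(t_-))+\chi(x^r(t_+)).$$

Then ζ ≥ 0, and |ζ − Δ| ≤ f by (8). Lemma 3, (10) and (11) give

$$\phi\big(\pm(\Delta-\eta\mathbf 1)\big)\le56K,\qquad\phi\big(f-\tfrac\eta5\mathbf 1\big)\le8K. \tag{12}$$

*The projection.* By (8), both $z(t_-)-\bar x$ and $\bar x-z(t_+)$ are at most (f − ζ)/2. Since ζ ≥ ζ/4 ≥ (Δ − f)/4,

$$\tfrac12(f-\zeta)\le\tfrac58f-\tfrac18\Delta=\tfrac58\big(f-\tfrac\eta5\mathbf 1\big)+\tfrac18(\eta\mathbf 1-\Delta).$$

By (12), the right side has excess at most 5K + 7K = 12K. Lemma 5 gives $\|\hat x-\bar x\|\le12K$, and hence $\|x^{r+1}(t)-\bar x\|\le13K$.

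*Bounds (9) and (10).* Each new fractional state is within 13K of the average of its two old neighbors, and each old state moves by at most K. This proves (9) at level r + 1. Each new increment is within 14K of Δ/2, and Δ/2 is within 14K of $\frac\eta2\mathbf 1$. This proves (10).

*Bound (11).* Every state at level r + 1 has the form Rx, where x is an old state or a projection $\hat x$. In both cases

$$\phi\big(\chi(x)-\tfrac{6\eta}5\mathbf 1\big)\le64K .$$

For an old state this follows from (11). For a projection it follows from $\chi(\hat x)\le\zeta\le\Delta+f$ and (12). Now

$$\chi(Rx)-\tfrac\eta{20}\mathbf 1=\big(\chi(Rx)-\tfrac1{24}\chi(x)\big)+\tfrac1{24}\big(\chi(x)-\tfrac{6\eta}5\mathbf 1\big)$$

has excess at most K + 64K/24 < 4K. This completes the induction.

*The chain.* At level ℓ we have $\|\eta\mathbf 1\|\le1$. By (8), (11), Lemma 3 and H ≥ 0,

$$\|z(t)-x^\ell(t)\|\le\|\chi(x^\ell(t))\|\le4K+\tfrac1{10}\le5K .$$

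Together with (9) and (10), this shows that z is a ((13ℓ + 5)K, 39K)-chain. Lemma 2 bounds the deviation by $(26\ell+49)K\le75K(1+\log_2\rho)$. Undoing the scaling multiplies this by δ. □

**Proof of Proposition 1.** There are $2^\ell+1\le2s+1$ dyadic times. Each requires at most one projection and O(ℓ) evaluations of R. Lemmas 4 and 6 bound the cost of each of these by a polynomial in n and s. □

**Proof of Lemma 7.** Let u = Hσ. Changing the sign of $\sigma_j$ changes the quadratic form by

$$4q_j\big(q_jD_{\beta(j)\beta(j)}-\sigma_ju_{\beta(j)}\big).$$

Hence $\sigma_ju_{\beta(j)}\le q_jD_{\beta(j)\beta(j)}\le1$ for all $j\in T$. At a bus with $u_i>1$, all banks of T therefore have negative sign, so $(Au)_i\le0$. Lemma 1 gives $u\le\mathbf 1$. The same argument applies to −u. □

**Proof of Theorem 2.** Start from z(0) = 0 and $z(1)=\mathbf 1$. For adjacent $t_-<t_+$ in $\mathcal T_r$ with r < ℓ, apply Lemma 7 to the support of $z(t_+)-z(t_-)$. At the midpoint t set

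$$z(t)=\tfrac12\big(z(t_-)+z(t_+)+\sigma\big).$$

This vector is binary and lies between its neighbors.

Let ⟨y⟩ denote the distance from y to the nearest integer. On $[t_-,t_+]$, the piecewise linear interpolants of z at levels r + 1 and r differ by $\langle2^rt\rangle\sigma$. Thus, for $t\in\mathcal T_\ell$,

$$\|z(t)-t\mathbf 1\|\le\sum_{r<\ell}\langle2^rt\rangle\le\frac\ell3+\frac16 .$$

The last inequality follows by summing 2⟨y⟩ + ⟨2y⟩ ≤ 1 over $y=2^rt$, r < ℓ, and using ⟨t⟩ ≤ ½.

Let $c_r$ be the largest value of $\|z(t_+)-z(t_-)-2^{-r}\mathbf 1\|$ at level r. Then $c_0=0$ and $c_{r+1}\le(c_r+1)/2$, so $c_\ell\le1$. Since $\|2^{-\ell}\mathbf 1\|\le1$, we have an (ℓ/3 + 1/6, 2)-chain. Lemma 2 bounds the deviation by $2\ell/3+7/3\le\frac23\log_2\rho+3$. □

**Proof of Lemma 8.** For 0 ≤ r ≤ J, divide the times 0, …, m − 1 into consecutive *r-intervals* of length $\nu^r$. Let $o(i,I)=\max_IE_i-\min_IE_i$. Let $\Theta_r$ be the average of o(i,I) over 0 ≤ i < m and all r-intervals I. We have $\Theta_0=0$ and $\Theta_J\le2\max|E_i(t)|$. It therefore suffices to prove $\Theta_{r+1}\ge\Theta_r+3/32$ for r < J.

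Put $d=m/\nu^{r+1}$. Since 2d divides m, the indices 0, …, m − 1 can be partitioned into pairs i, i′ = i + d. Inside each (r + 1)-interval I, partition the r-intervals into pairs $I_1$, $I_2=I_1+\nu^{r+1}/2$. A *cell* consists of one index pair and one interval pair. There are $m^2/(4\nu^r)=md\nu/4$ cells.

Call a cell *quiet* if $N(t)=\sum_{i<j\le i'}z_j(t)$ is constant on $I_1$ and constant on $I_2$. A change (j,t) affects at most d cells. The fraction of cells that are not quiet is therefore at most 4k/ν ≤ ½.

Since $I_1,I_2\subseteq I$, every cell satisfies

$$o(i,I)+o(i',I)\ge\tfrac12\big[o(i,I_1)+o(i,I_2)+o(i',I_1)+o(i',I_2)\big]. \tag{13}$$

We claim that in a quiet cell ⅜ can be added to the right side.

Note that $E_{i'}(t)-E_i(t)=N(t)-t/\nu^{r+1}$. For $t_1\in I_1$ and $t_2\in I_2$, the number $(t_2-t_1)/\nu^{r+1}$ is within 1/ν ≤ ⅛ of ½, while $N(t_2)-N(t_1)$ is a fixed integer. After exchanging the names of $I_1$ and $I_2$ if necessary, we have

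$$E_{i'}(t_2)-E_{i'}(t_1)+E_i(t_1)-E_i(t_2)\ge\tfrac38\qquad\text{for all }t_1\in I_1,\ t_2\in I_2. \tag{14}$$

Let $t_1$ maximize $E_{i'}$ on $I_1$, and let $t_2$ minimize it on $I_2$. Then

$$o(i',I)\ge o(i',I_1)+o(i',I_2)+E_{i'}(t_2)-E_{i'}(t_1),\qquad o(i,I)\ge E_i(t_1)-E_i(t_2).$$

Adding these and using (14) gives

$$o(i,I)+o(i',I)\ge o(i',I_1)+o(i',I_2)+\tfrac38 .$$

Condition (14) is unchanged when we exchange both i with i′ and $I_1$ with $I_2$. So the last inequality also holds with i in place of i′ on the right. The average of the two versions proves the claim.

Averaging over all cells gives $2\Theta_{r+1}\ge2\Theta_r+3/16$, as required. □

**Proof of Theorem 3.** Consider a state with t reactors switched and with capacitor indicators $z_1,\dots,z_m$. Divide the network equation at bus i by $\varepsilon^i$, for 1 ≤ i ≤ m, and let ε → 0. The equations converge to the nonsingular system

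$$u_h=-t,\qquad u_i=\Big(1-\frac1m\Big)u_{i-1}+\frac{u_h}m+z_i\quad(1\le i\le m), \tag{15}$$

where $u_0=0$. There are finitely many states. Hence, for small ε, every v(T) is within 0.001 of the corresponding solution of (15) at every bus.

In (15), the largest change caused by a single bank is 1, and the reactors together change the hub voltage by m. Hence δ ≤ 1.001 and W ≥ m − 0.001, which gives W/δ ≥ m/2. Also W ≤ mδ, because each direction has m banks. The final state has $u_i=0$ for 1 ≤ i ≤ m, so $|v_i(S)|\le0.001$ at these buses.

Given a switching sequence, let $T_t$ be its first state with exactly t reactors switched, for 0 ≤ t < m. These states occur in increasing order of t. Their capacitor indicators $z_j(t)$ therefore change at most km times.

Let ν be the power of two with 8k ≤ ν < 16k, and let $J=\lfloor\log_2m/\log_2\nu\rfloor$. This is at least the integer part in the statement, and we may assume J ≥ 1. Summing (15) along the path gives, in the state $T_t$,

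$$E_i(t)=u_i+\frac1m\sum_{j<i}u_j,\qquad\text{so}\qquad|E_i(t)|\le2\max_{1\le j\le m}|u_j| .$$

By Lemma 8, some state $T_t$ has $|u_j|\ge3J/128$ at a path bus j. Its overshoot is at least

$$|v_j(T_t)|-|v_j(S)|\ge\frac{3J}{128}-0.002\ge\frac{\delta J}{50}.\qquad\square$$

**Proof of Proposition 2.** Take 2m raising and 2m lowering unit banks at distinct buses, and let D be the identity on these buses. Add one bus for each pair (X,Y) of m-element sets $X\subseteq S^+$ and $Y\subseteq S^-$. Give it sensitivity 1 to the banks in X ∪ Y and 0 to the other banks. Complete D symmetrically, using a multiple of the identity on the added buses that is large enough to make D positive definite.

Then δ = 1, W = m, and v(S) vanishes at the added buses. In any sequence, consider the first state in which m banks of one direction are switched. At least m banks of the other direction are then unswitched. The added bus defined by the m switched banks and m of these unswitched banks has voltage change ±m. No state has a larger overshoot, since $\|v(T)\|_\infty\le W$ for all T. □
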